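# A Short Proof of the Quasi-closed Form of the Distributionally Robust Joint Covariance-Precision Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Nguyen and Xu (2025) estimate a covariance matrix and its inverse through a single min-max problem. Their main theorem says that the solution keeps the eigenvectors of the nominal matrix, and that its eigenvalues are determined by the root of one scalar equation. We give a short, self-contained proof. One inequality, obtained by averaging over sign changes, shows both that the root exists and that the resulting matrix is optimal. The proof needs no intermediate optimization problem, duality theorem, rearrangement inequality or implicit function theorem. It works under weaker hypotheses and gives an upper bound on the root that does not depend on the divergence. The accompanying convex reformulation theorem follows in a few more lines.

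## 1 Introduction

Many statistical procedures require both the covariance matrix of a random vector and its inverse, the precision matrix. When data are scarce, the sample covariance matrix is a poor source for either, since its spectrum is too spread out and it may be singular. A common remedy is to keep its eigenvectors and move its eigenvalues toward a target, as in Ledoit and Wolf (2004).

Such rules can also be derived from distributionally robust optimization. Nguyen, Kuhn and Mohajerin Esfahani (2022) obtained one for the precision matrix from a Wasserstein ambiguity set. Yue, Rychener, Kuhn and Nguyen (2024) obtained a family of rules for the covariance matrix from a class of spectral divergences. Chen, Nguyen and Xu (2025), henceforth CNX, combined the two losses in an estimator named SCOPE. Their Theorem 2 constructs this estimator, and their later results on shrinkage and tuning rest on it. The only earlier proof we know is theirs. It passes through three auxiliary optimization problems and refers to Yue et al. for the reduction from matrices to vectors.

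The tools we use have earlier sources. The eigenvalue mapping, the scalar equation and the saddle point that we verify are due to CNX, who follow the framework of Yue et al. The saddle point is an instance of the correspondence between maximum entropy and robust Bayes decisions (Topsøe, 1979; Grünwald and Dawid, 2004). Fixing a multiplier first and matching the constraint afterwards is the method of Everett (1963). Reducing invariant convex functions to diagonal matrices is classical (Davis, 1957), as is writing the diagonal of a matrix as an average of its conjugates (see Bhatia, 2000). Juditsky and Nemirovski (2017, Appendix B) use sign symmetry in a different covariance estimation problem.

**Contributions.** We verify the proposed solution directly in the original min-max problem.

- We prove Theorem 2 of CNX from one inequality (Proposition 3). At the nominal matrix, it shows that the scalar equation has a root. On the whole uncertainty set, it shows that every root yields the unique optimal estimator. Uniqueness of the root follows from this, with no monotonicity analysis.
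- We remove several hypotheses from that theorem, including the rearrangement property, and bound the root by one formula for all divergences.
- We prove the convex reformulation, Theorem 1 of CNX, without multipliers and without differentiating the divergence.

Section 2 recalls the model and compares the two proofs. Section 3 states the results, and Section 4 concludes. The Appendix contains all proofs, none of which relies on a result from the works cited above.

**Notations.** We write $\mathbb S^p_+$ and $\mathbb S^p_{++}$ for the positive semidefinite and positive definite symmetric $p\times p$ matrices. We set $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$ and $\|X\|_F^2=\langle X,X\rangle$. The diagonal matrix with diagonal $x$ is $\operatorname{diag}(x)$.

## 2 The Robust Joint Estimation Model

Fix a nominal matrix $\widehat\Sigma\in\mathbb S^p_+$, possibly singular, with spectral decomposition $\widehat\Sigma=\widehat V\operatorname{diag}(\widehat\lambda)\widehat V^\top$. Fix also a radius $\rho>0$, a weight $\tau\ge0$ and a divergence $D:\mathbb S^p_+\times\mathbb S^p_+\to[0,\infty]$. The uncertainty set and the loss are

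$$
\mathcal B=\{S\in\mathbb S^p_+: D(S,\widehat\Sigma)\le\rho\},
$$

$$
f(\Sigma,X,S)=-\log\det X+\langle X,S\rangle+\frac\tau2\left(\|\Sigma\|_F^2-2\langle\Sigma,S\rangle\right).
$$

The estimator of CNX is the solution of

$$
\min_{\substack{\Sigma,X\in\mathbb S^p_{++}\\ X\Sigma=I}}\ \sup_{S\in\mathcal B}\ f(\Sigma,X,S). \tag{RO}
$$

Under their hypotheses $\mathcal B$ is compact, so the supremum is a maximum.

**Comparison with the proof of CNX.** CNX transform the nonconvex problem (RO) in stages until it becomes separable. The table lists these stages, with their numbering, and what replaces each one here.

| Stage in CNX | Tools used there | In this paper |
|---|---|---|
| From (RO) to a convex matrix problem (Theorem 1, Proposition 11) | Compactness, Slater's condition, KKT systems | Direct check of the saddle point |
| To an ordered vector problem (Proposition 12) | Rearrangement property; Proposition 9 of Yue et al. | One use of Jensen's inequality |
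| To an unordered vector problem (Proposition 13) | Lemma 5 of Yue et al. | Not needed |
| Solution of the vector problem (Proposition 5) | Strong duality | Intermediate value theorem |
| Uniqueness of the root (Proposition 4, Lemmas 3–5) | Implicit function theorem, monotonicity by cases | Follows from uniqueness of the estimator |

## 3 Characterization of the Estimator

### 3.1 An Optimality Certificate and the Convex Reformulation

**Assumption 1 (Convexity).** The function $D(\cdot,\widehat\Sigma)$ is convex, and $D(\widehat\Sigma,\widehat\Sigma)=0$.

**Theorem 1 (Convex reformulation).** *Let Assumption 1 hold. Suppose that $D(\cdot,\widehat\Sigma)$ is continuous as a map into $[0,\infty]$, and that $D(S,\widehat\Sigma)\to\infty$ as $\|S\|_F\to\infty$. Then*

$$
\max_{\Sigma\in\mathcal B\cap\mathbb S^p_{++}}\ \log\det\Sigma-\frac\tau2\|\Sigma\|_F^2 \tag{P-Mat}
$$

*has exactly one solution $\Sigma^\star$, and $(\Sigma^\star,(\Sigma^\star)^{-1})$ is the unique solution of (RO).*

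Our proof of the main theorem does not use Theorem 1. Both theorems follow from the next criterion, which requires nothing of $D$.

**Proposition 1 (Optimality certificate).** *Suppose that $A\in\mathcal B\cap\mathbb S^p_{++}$ satisfies*

$$
\langle A^{-1}-\tau A,\ S-A\rangle\le0\qquad\text{for all }S\in\mathcal B. \tag{1}
$$

*Then $(A,A^{-1})$ is the unique solution of (RO).*

### 3.2 The Quasi-closed Form

From now on $\tau>0$.

**Assumption 2 (Spectral structure).**

(i) $D(VSV^\top,VYV^\top)=D(S,Y)$ for all $S,Y\in\mathbb S^p_+$ and all orthogonal $V$.

(ii) There is a generator $d:[0,\infty)^2\to[0,\infty]$ with $D(\operatorname{diag}(x),\operatorname{diag}(y))=\sum_i d(x_i,y_i)$ for all $x,y\in[0,\infty)^p$. Each function $d_i=d(\cdot,\widehat\lambda_i)$ is finite and continuously differentiable on $(0,\infty)$.

The candidate eigenvalues are defined by a scalar equation.

**Proposition 2 (Eigenvalue mapping).** *Under Assumptions 1 and 2, each $d_i$ is convex on $[0,\infty)$ and $d_i(\widehat\lambda_i)=0$. For every $\gamma\ge0$, the equation*

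$$
\frac1a-\tau a=\gamma\, d_i'(a) \tag{2}
$$

*has exactly one solution $a=s_i(\gamma)>0$. The function $s_i$ is continuous, and $s_i(0)=\tau^{-1/2}$.*

In the notation of CNX, $s_i(\gamma)=\varphi(\tau,\gamma,\widehat\lambda_i)$. Put

$$
A_\gamma=\widehat V\operatorname{diag}\big(s_1(\gamma),\dots,s_p(\gamma)\big)\widehat V^\top,
\qquad
F(\gamma)=\sum_{i=1}^p d_i(s_i(\gamma)).
$$

By Assumption 2, $F(\gamma)=D(A_\gamma,\widehat\Sigma)$. We can now state the main theorem.

**Theorem 2 (Construction of the estimator).** *Let Assumptions 1 and 2 hold, and let $0<\rho\le\rho_{\max}:=\sum_i d_i(\tau^{-1/2})$. Then $F(\gamma)=\rho$ has exactly one root $\gamma^\star\ge0$, and the unique solution of (RO) is*

$$
\Sigma^\star=A_{\gamma^\star},\qquad X^\star=A_{\gamma^\star}^{-1}.
$$

*Moreover,*

$$
\gamma^\star\le\bar\gamma:=\frac1\rho\left(p+\frac\tau4\|\widehat\Sigma\|_F^2\right). \tag{3}
$$

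This contains Theorem 2 of CNX in full. Their Assumptions 1 and 2(i)–(ii) imply our Assumption 1, their Assumption 3(i)–(ii) implies our Assumption 2, and their Assumption 5 is the stated range of $\rho$. We do not use their other hypotheses:

- the rearrangement property;
- coercivity, continuity and differentiability of $D$ as a function of matrices;
- second derivatives of $d$;
- strict positivity of $D$ at distinct arguments;
- the requirement that $\widehat\Sigma$ not be a multiple of the identity.

The proof rests on the following inequality.

**Proposition 3 (Supporting inequality).** *Under Assumptions 1 and 2, for all $\gamma\ge0$ and $S\in\mathcal B$,*

$$
\langle A_\gamma^{-1}-\tau A_\gamma,\ S-A_\gamma\rangle\ \le\ \gamma\big(D(S,\widehat\Sigma)-F(\gamma)\big). \tag{4}
$$

At $S=\widehat\Sigma$, inequality (4) bounds $\gamma F(\gamma)$ by a constant, so $F$ must reach the level $\rho$. At that level the right side of (4) is nonpositive on $\mathcal B$, which gives the certificate (1). Zero eigenvalues, repeated eigenvalues and the endpoint $\rho=\rho_{\max}$ need no separate treatment.

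### 3.3 Computation and Admissible Divergences

**Remark 1 (One bisection interval).** The proof shows that $F(0)\ge\rho\ge F(\bar\gamma)$, so bisection on $[0,\bar\gamma]$ finds $\gamma^\star$. For the weight $\tau=p/\|\widehat\Sigma\|_F^2$ recommended by CNX, the endpoint is $\bar\gamma=5p/(4\rho)$. Proposition 8 of CNX gives separate endpoints for five divergences, and some of these can be smaller than (3). As a general bound, however, (3) is asymptotically sharp. For the Wasserstein divergence and $\widehat\Sigma=0$ we have $d_i(a)=a$, so $\gamma^\star=p/\rho-\tau\rho/p$, while $\bar\gamma=p/\rho$.

**Remark 2 (The rearrangement property).** Assumption 3(iii) of CNX requires

$$
D(V\operatorname{diag}(x)V^\top,\operatorname{diag}(y))\ge D(\operatorname{diag}(x),\operatorname{diag}(y))
$$

for nondecreasing $x,y$ and orthogonal $V$. Removing it enlarges the class of admissible divergences. For example, let $D(S,Y)=\|Y^{-1/2}SY^{-1/2}-I\|_F^2$ for $Y\in\mathbb S^p_{++}$, and let $D(S,Y)=\infty$ for singular $Y$. If $\widehat\Sigma$ is nonsingular, Assumptions 1 and 2 hold, with $d(a,b)=(a/b-1)^2$ for $b>0$. Yet for $x=(0,1)$, $y=(1,2)$ and $V$ the coordinate swap, the left side above is $1$ and the right side is $5/4$.

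## 4 Concluding Remarks

The formula for the estimator depends on two facts. The loss of a pair $(A,A^{-1})$ is affine in $S$ with slope $A^{-1}-\tau A$. A convex equivariant divergence from a diagonal matrix cannot increase when the off-diagonal entries of its first argument are deleted. Together these facts reduce optimality to the tangent inequality for $p$ convex functions of one variable.

The argument uses convexity of $D(\cdot,\widehat\Sigma)$, which CNX also assume, so it does not cover the nonconvex divergences of Yue et al. We have not revisited the later results of CNX on condition numbers, consistency and the choice of radius.

## Appendix: Proofs

Sections A.1–A.4 form the complete proof of Theorem 2. Section A.5 proves Theorem 1.

### A.1 Proof of Proposition 1

The left side of (1) equals $f(A,A^{-1},S)-f(A,A^{-1},A)$. Since $A\in\mathcal B$, the worst-case loss of $(A,A^{-1})$ is therefore $f(A,A^{-1},A)$.

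Let $(\Sigma,X)$ be any other feasible pair. Then $X\ne A^{-1}$, so the eigenvalues $\mu_j>0$ of $A^{1/2}XA^{1/2}$ are not all equal to $1$. Since $\log\mu<\mu-1$ for $\mu\neq1$,

$$
f(\Sigma,X,A)-f(A,A^{-1},A)=\sum_{j=1}^p(\mu_j-1-\log\mu_j)+\frac\tau2\|\Sigma-A\|_F^2>0 .
$$

As $A\in\mathcal B$, the worst-case loss of $(\Sigma,X)$ is strictly larger than that of $(A,A^{-1})$. ∎

### A.2 Proof of Proposition 2

By Assumption 2, $\sum_i d_i(x_i)=D(\widehat V\operatorname{diag}(x)\widehat V^\top,\widehat\Sigma)$. Taking $x=\widehat\lambda$ shows that each of the nonnegative numbers $d_i(\widehat\lambda_i)$ is zero. Varying only the $i$-th entry then shows that $d_i$ is convex.

Hence $d_i'$ is nondecreasing, and $q_\gamma(a)=1/a-\tau a-\gamma d_i'(a)$ is continuous and strictly decreasing on $(0,\infty)$. Comparing $d_i'(a)$ with $d_i'(1)$ shows that $q_\gamma(a)\to+\infty$ as $a\downarrow0$ and $q_\gamma(a)\to-\infty$ as $a\to\infty$. So $q_\gamma$ has exactly one zero $s_i(\gamma)$, and $s_i(0)=\tau^{-1/2}$.

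If $0<u<s_i(\gamma)<v$, then $q_\gamma(u)>0>q_\gamma(v)$. These two inequalities persist for $\gamma'\ge0$ near $\gamma$, and they give $u<s_i(\gamma')<v$. Thus $s_i$ is continuous. ∎

### A.3 Proof of Proposition 3

Write $T=\widehat V^\top S\widehat V$, $\Lambda=\operatorname{diag}(\widehat\lambda)$ and $s_i=s_i(\gamma)$. Each of the $2^p$ matrices $E=\operatorname{diag}(\pm1,\dots,\pm1)$ is orthogonal and satisfies $E\Lambda E=\Lambda$. Hence $D(ETE,\Lambda)=D(T,\Lambda)=D(S,\widehat\Sigma)$.

The average of the matrices $ETE$ is $\operatorname{diag}(T_{11},\dots,T_{pp})$. The function $D(\cdot,\Lambda)$ is convex by Assumptions 1 and 2(i), so Jensen's inequality gives

$$
\sum_i d_i(T_{ii})\le D(S,\widehat\Sigma). \tag{5}
$$

Now use (2), the tangent inequality for the convex functions $d_i$, and (5), in that order:

$$
\begin{aligned}
\langle A_\gamma^{-1}-\tau A_\gamma,\ S-A_\gamma\rangle
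&=\gamma\sum_i d_i'(s_i)(T_{ii}-s_i)\\
&\le\gamma\sum_i\big(d_i(T_{ii})-d_i(s_i)\big)\\
&\le\gamma\big(D(S,\widehat\Sigma)-F(\gamma)\big).
\end{aligned}
$$

This is (4). ∎

### A.4 Proof of Theorem 2

*A root exists.* Take $S=\widehat\Sigma$ in (4) and write $s_i=s_i(\gamma)$. This gives

$$
\gamma F(\gamma)\le\sum_i\Big(\frac1{s_i}-\tau s_i\Big)(s_i-\widehat\lambda_i)
=\sum_i\Big(1-\frac{\widehat\lambda_i}{s_i}+\tau s_i(\widehat\lambda_i-s_i)\Big)
\le p+\frac\tau4\|\widehat\Sigma\|_F^2,
$$

where the last step uses $s(b-s)\le b^2/4$. Thus $F(\bar\gamma)\le\rho\le\rho_{\max}=F(0)$. Since $F$ is continuous, $F(\gamma)=\rho$ has a root in $[0,\bar\gamma]$.

*Every root gives the solution.* Let $\gamma\ge0$ satisfy $F(\gamma)=\rho$. Then $A_\gamma\in\mathcal B\cap\mathbb S^p_{++}$, and the right side of (4) is nonpositive for all $S\in\mathcal B$. By Proposition 1, $(A_\gamma,A_\gamma^{-1})$ is the unique solution of (RO).

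*The root is unique.* Suppose that $\gamma\ne\gamma'$ are both roots. The previous step gives $A_\gamma=A_{\gamma'}$, so $s_i(\gamma)=s_i(\gamma')=:s_i$ for every $i$. Subtracting the two instances of (2) gives $d_i'(s_i)=0$. Each $s_i$ therefore minimizes the convex function $d_i$, whose minimum is $d_i(\widehat\lambda_i)=0$. Hence $\rho=F(\gamma)=0$, a contradiction. ∎

### A.5 Proof of Theorem 1

The set $\mathcal B$ is convex, closed and bounded, and it contains $\widehat\Sigma+\varepsilon I$ for small $\varepsilon>0$. The continuous function $S\mapsto\det(S)\,e^{-\tau\|S\|_F^2/2}$ therefore attains a positive maximum on $\mathcal B$. Any maximizer is positive definite, and taking logarithms shows that it solves (P-Mat).

Let $A$ be any solution of (P-Mat), and let $S\in\mathcal B$. The matrix $A+t(S-A)$ is feasible for $0\le t<1$, so the right derivative of the objective at $t=0$ is nonpositive. That derivative is the left side of (1). By Proposition 1, $(A,A^{-1})$ is the unique solution of (RO). In particular, $A$ is unique. ∎
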